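# Coherent Sampling in Randomized Smoothing: A Quantum Law of the Iterated Logarithm and a Test That Escapes It

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifying a smoothed classifier amounts to estimating a Bernoulli mean $q$ from forward passes. Voráček (2024) does this with confidence sequences, and inverts them to decide at the optimal rate whether $q$ exceeds a threshold $p$. The samples are computed by a known circuit, so in principle they can be drawn in superposition. We determine how far this improves both results, including the leading constants. For estimation we prove a quantum law of the iterated logarithm: the best time-uniform error after $t$ passes is asymptotically $\sqrt{q(1-q)}\,\log\log t/t$. For the decision task the iterated logarithm disappears. For small error probability $\alpha$ and a small unknown gap, the optimal expected number of passes is asymptotically $\frac2\pi\sqrt{p(1-p)}\,\log(1/\alpha)/|q-p|$. Consequently, inverting a confidence sequence, which is classically optimal, loses an unbounded factor at almost every threshold.

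## 1 Introduction

**Randomized smoothing** certifies a prediction at a given radius when the probability $q$ that a noisy copy of the input receives the predicted label exceeds a threshold $p$ (Cohen et al., 2019). Each sample costs one forward pass, and these passes dominate the running time.

**Sequential certification:** Voráček (2024) replaces the fixed sample size by a confidence sequence of width $\asymp\sqrt{(\log(1/\alpha)+\log\log t)/t}$, and stops when $p$ leaves the interval. Both steps have optimal order for a stream of Bernoulli samples. The width is forced by the law of the iterated logarithm, and every test pays the same iterated logarithm as $q\to p$ (Farrell, 1964).

**Room for improvement:** A better rate therefore needs stronger access to the samples. In most uses of confidence sequences the data come from nature. Here they come from a circuit, which a quantum computer can run in superposition and in reverse. This is known to give a quadratic speed-up when the accuracy is fixed in advance. We ask what happens to the sequential statements. Is the iterated logarithm still necessary? Is there a further price for reporting intervals along the way, since measuring disturbs the computation? Is inversion still the right way to decide?

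**Contributions:**

- We characterize the output laws of sequential quantum procedures (Proposition 2.2).
- We construct confidence sequences with the optimal iterated-logarithm constant and prove the matching lower bound (Theorems 2.4 and 2.5).
- We show that every inverted confidence sequence pays the iterated logarithm at almost every threshold (Corollary 3.2).
- We construct a test that does not pay it, and show that its constant $2/\pi$ is optimal (Theorem 3.3).

**Notation:** We write $\ell=\log(1/\alpha)$. A mean $q$ is described by its *angle* $\theta\in[0,\pi]$, defined by $q=\sin^2(\theta/2)$, so that $dq/d\theta=\sqrt{q(1-q)}$. The radius $\operatorname{rad}I$ of an interval is half its length, and is $0$ for the empty interval. The *spectrum* of $g$ is the support of $\hat g(\xi)=\int g(x)e^{-i\xi x}dx$.

### 1.1 Paper organization

Section 2 sets up the model, describes what is achievable in it (Subsection 2.1), and treats confidence sequences (Subsection 2.2). Section 3 treats the decision task. The main proofs are in the appendices.

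## 2 Randomized Smoothing with Coherent Samples

Consider the circuit that turns random bits into noise, evaluates the classifier, and checks the label. Running it reversibly on the uniform superposition of the bits gives the following object.

**Definition 2.1 (Sampler and procedure).** Fix a unit vector $|0\rangle$ and a projector $\Pi$. A *sampler* with mean $q$ is a unitary $U$ with $\|\Pi U|0\rangle\|^2=q$. A *query* is one possibly controlled application of $U$ or $U^\dagger$. A *procedure* alternates queries with arbitrary quantum operations that do not depend on $U$. After query $t$ it writes a classical output $O_t$, and it may keep its quantum memory.

Guarantees must hold for every sampler. Measuring $U|0\rangle$ gives an ordinary Bernoulli sample, so the methods of Voráček (2024) are procedures in this sense.

**Literature review:** Amplitude estimation (Brassard et al., 2002) estimates $q$ to a prescribed accuracy $\epsilon$ with $O(1/\epsilon)$ queries, which is optimal (Nayak and Wu, 1999). It was applied to randomized smoothing by Sahdev and Kumar (2023), Franco et al. (2024) and Wollschläger et al. (2024), with budgets chosen in advance. Sequential quantum tests and confidence sequences have been studied for procedures that consume copies of a state (Martínez Vargas et al., 2021; Cumitini et al., 2026). That is a weaker form of access than Definition 2.1.

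### 2.1 Achievable output laws

Let $R(x)$ be the rotation of a qubit by the angle $x$. With $\Pi=|1\rangle\langle1|$, the four matrices $\pm R(\pm\theta/2)$ are samplers with mean $\sin^2(\theta/2)$. In the lower bounds, $\mathbb P_\theta$ and $\mathbb E_\theta$ refer to a run on one of these four, chosen uniformly at the start.

**Proposition 2.2.**

(a) *For every procedure and every event $A$ determined by $O_1,\dots,O_t$, the function $\theta\mapsto\mathbb P_\theta(A)$ is an even trigonometric polynomial of degree at most $t$.*

(b) *Conversely, let $(P_\theta)_{\theta\in\mathbb R}$ be laws of a sequence $O_1,O_2,\dots$, each term taking finitely many values. Suppose that every $P_\theta(O_{1:t}=v)$ is an even trigonometric polynomial of degree at most $t$. Then one procedure has output law $P_\theta$ on every sampler with angle $\theta$, for all $\theta$.*

The proof is in Appendix A. Part (a) is the polynomial method (Beals et al., 2001). Part (b) applies the degree-reduction step of quantum signal processing (Haah, 2019; Motlagh and Wiebe, 2024) along a tree of transcripts. Rall and Fuller (2023) use signal processing to toss separate coins with polynomial biases, and then the degrees add up. In (b), all earlier queries are reused.

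### 2.2 Confidence Sequences

**Definition 2.3 (Confidence sequence).** A procedure is a confidence sequence at level $1-\alpha$ if it outputs closed, possibly empty intervals $[0,\pi]\supseteq I_1\supseteq I_2\supseteq\cdots$ and, on every sampler, all of them contain its angle with probability at least $1-\alpha$.

**Related work:** Iterative amplitude estimation (Grinko et al., 2021) pays an iterated logarithm through a union bound. For a prescribed accuracy this factor is avoidable (Aaronson and Rall, 2020; Fukuzawa et al., 2023), and recent work improves depth and constants (Erle and Koczor, 2026; Labib, 2026). For phase estimation at a single horizon $t$, prolate spheroidal states give the optimal radius, asymptotically $\ell/t$ (Imai and Hayashi, 2009). We know of no earlier time-uniform lower bound beyond these fixed-horizon ones.

**Intuition on the width:** Combining such states with the doubling construction of Voráček (2024) gives the order $(\ell+\log\log t)/t$, so the order of the upper bound is routine. However, restarting with budgets that grow by a factor $\beta$ inflates the radius by $\beta^2/(\beta-1)\ge4$. We remove this loss. The estimation error is written as a sum of coordinates of random points on spheres, and the coordinates are revealed gradually. The hidden part always lies on smaller spheres, so it remains both bounded and almost band-limited.

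**Theorem 2.4.** *For every $\eta>0$ there is $C_\eta$ such that, for every $\alpha\in(0,1)$, some confidence sequence at level $1-\alpha$ always satisfies*
$$\operatorname{rad}I_t\le\frac{(1+\eta)(\ell+\log\log t)+C_\eta}{t}\qquad\text{for all }t\ge3 .$$
*It aborts with probability at most $\alpha$. Almost surely, if it never aborts, then all its intervals contain the angle.*

The proof is in Appendix B. The next theorem, proved in Appendix C, shows that the coefficient of $\log\log t$ cannot be lowered at any positive level of coverage.

**Theorem 2.5.** *For every procedure that outputs nested intervals and every $c<1$,*
$$\liminf_{t\to\infty}\int_0^\pi\mathbb P_\theta\Big(\theta\in I_t,\ \operatorname{rad}I_t\le\frac{c\log\log t}{t}\Big)\,d\theta=0 .$$

**Corollary 2.6 (Quantum law of the iterated logarithm).** *For a procedure that outputs estimates $\hat q_t$, put*
$$\Gamma=\limsup_{t\to\infty}\frac{t\,|\hat q_t-q|}{\sqrt{q(1-q)}\,\log\log t}.$$
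*Every procedure has $\mathbb P_\theta(\Gamma\ge1)=1$ for almost every $\theta$. For every $\eta>0$, some procedure has $\Gamma\le1+\eta$ almost surely on every sampler with $0<q<1$.*

*Proof.* Clip $\hat q_t$ to $[0,1]$ and let $\hat\theta_t$ be its angle. If the first claim fails, there are $c<1$ and $t_0$ such that the event "$|\hat\theta_t-\theta|\le c\log\log t/t$ for all $t\ge t_0$" has positive measure under $d\theta\,d\mathbb P_\theta$. The running intersections of these intervals around $\hat\theta_t$ contradict Theorem 2.5.

For the second claim, report the midpoints from Theorem 2.4 with $\alpha=1/2$, and restart after each abort. Almost surely there are finitely many restarts, and the last run is correct forever. ∎

## 3 Sequential Decision Task

The following is the certification task of Voráček (2024), with the range of means enlarged.

**Definition 3.1.** A threshold $p\in(0,1)$ with angle $\theta_p$ is known. A *test* with error $\alpha$ is a procedure that may halt and declare $q>p$ or $q<p$. On every sampler with $q\ne p$, it makes a wrong declaration with probability at most $\alpha$. Its number of queries is $N$, and the unknown gap is
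$$\Delta=|\theta-\theta_p|\sim\frac{|q-p|}{\sqrt{p(1-p)}}\qquad(q\to p).$$

Inverting a confidence sequence gives the test with $N_p=\inf\{t:\theta_p\notin I_t\}$.

**Corollary 3.2.** *For every confidence sequence at level $1-\alpha$ and almost every $p$,*
$$\limsup_{\theta\to\theta_p}\frac{\Delta\,\mathbb E_\theta N_p}{\log\log(1/\Delta)}\ge\frac{1-\alpha}{3}.$$

The proof is in Appendix C.

**Intuition on avoiding the iterated logarithm:** A classical test that often stops after about $\Delta^{-2}$ samples at gap $\Delta$ also stops there with constant probability when $q$ is much closer to $p$. These premature stops accumulate over all scales. By Proposition 2.2, a quantum stopping probability is just a nonnegative polynomial, and it may have a double zero at $\theta_p$. The premature stops then form a convergent series. A confidence sequence has to serve all thresholds, and it cannot place zeros at all of them.

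**Theorem 3.3.** *For every $\eta>0$ and $p\in(0,1)$ there are $\alpha_0,\Delta_0,C>0$ such that the following hold for all $\alpha\le\alpha_0$.*

(a) *Some test with error $\alpha$ satisfies, on every sampler with $q\neq p$,*
$$\mathbb EN\le\Big(\frac2\pi+\eta\Big)\frac{\ell}{\Delta}+C\ell .$$

(b) *Every test with error $\alpha$ satisfies, whenever $0<\Delta\le\Delta_0$,*
$$\mathbb E_\theta N\ge\Big(\frac2\pi-\eta\Big)\frac{\ell}{\Delta}.$$

The proof is in Appendix D. In particular, $\mathbb EN=O(1/\Delta)$ is achievable for every fixed $\alpha$. Part (b) holds at each gap separately, so tuning a test to one gap gains nothing in the leading term.

### 3.1 Related work

If a lower bound $\Delta$ on the gap is promised, $O(\ell/\Delta)$ queries are known to suffice (see Belovs and Jeffery, 2025, Corollary 1.3). Guessing the gap by doubling gives $O((\ell+\log\log(1/\Delta))/\Delta)$.

The closest result to Theorem 3.3 that we know is the purifier of Belovs and Jeffery (2025). It compares $q$ with $1/2$ without knowing the gap, at a Las Vegas cost of order $1/\Delta$. It is a transducer rather than a stopping rule, and its standard implementation fixes the number of iterations from a bound on the gap. Theorem 3.3 counts the queries actually made before halting.

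## 4 Conclusion

With coherent samples, time-uniform estimation and threshold testing have different complexities. The first obeys a law of the iterated logarithm with constant $1$ in the angle. The second has no iterated logarithm and has constant $2/\pi$.

These results concern black-box query counts. The upper bounds use a compactness argument and give no bound on gates or memory, and the additive constants are not optimized. We do not claim a speed-up on present hardware.

## A Proof of Proposition 2.2

**(a)** On the sampler $R(x)$, each query raises the degree in $x$ of the unnormalized density matrix by at most two. The probability of $A$ is therefore a trigonometric polynomial in $x$ of degree at most $2t$. Averaging over $x\in\{\pm\theta/2,\ \pi\pm\theta/2\}$ leaves only the terms $\cos j\theta$ with $j\le t$.

**(b) From a sampler to a phase gate.** Write
$$U|0\rangle=\cos(\theta/2)f_0+\sin(\theta/2)f_1,$$
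with unit vectors $f_0\in\ker\Pi$ and $f_1\in\operatorname{ran}\Pi$. Put $e_0=|0\rangle$ and $e_1=U^\dagger(-\sin(\theta/2)f_0+\cos(\theta/2)f_1)$. If $q\in\{0,1\}$, adjoin the missing vectors formally; they never receive amplitude.

Between these two orthonormal pairs, $U$ has matrix $R(\theta/2)$ and $U^\dagger$ has matrix $R(-\theta/2)$. The known reflections $2|0\rangle\langle0|-I$ and $I-2\Pi$ act on the respective pairs as $\operatorname{diag}(1,-1)$. Applying them before and after a query reverses the rotation.

Alternate $U$ and $U^\dagger$, and control the reflections by an ancilla so that each query applies $R(-\theta/2)$ if the ancilla is $0$ and $R(\theta/2)$ if it is $1$. The two eigenvectors of these rotations are orthogonal and never mix. On each of them the ancilla receives, up to a global phase, the gate $\operatorname{diag}(1,e^{\pm i\theta})$, with one sign throughout the run. Since $P_\theta=P_{-\theta}$, it suffices to realize $P_\theta$ with one gate $\operatorname{diag}(1,z)$ per step, where $z=e^{i\theta}$. One such gate implements $I-Q+zQ$ for any known projector $Q$.

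**Realizing the laws.** For each transcript $v$ of length $t$ we seek a $\mathbb C^{t+1}$-valued polynomial $\psi_v$ of degree at most $t$, an isometry $V_v$ and a projector $Q_v$ such that
$$\|\psi_v(e^{i\theta})\|^2=P_\theta(v),\qquad \bigoplus_o\psi_{vo}(z)=(I-Q_v+zQ_v)V_v\psi_v(z).\tag{1}$$
These data define the procedure. In the unnormalized state $\psi_v(z)$, it applies $V_v$, makes one query, and measures $o$.

First fix a horizon $n$. For $|v|=n$, the Fejér–Riesz theorem writes the nonnegative trigonometric polynomial $P_\theta(v)$ as $|\psi_v(e^{i\theta})|^2$ with $\deg\psi_v\le n$.

Going backwards, let $|v|=t$ and $\Psi=\bigoplus_o\psi_{vo}=\sum_{j=0}^{t+1}a_jz^j$. Since $\|\Psi\|^2=P_\theta(v)$ has degree at most $t$, we have $\langle a_0,a_{t+1}\rangle=0$. Let $Q_v$ project onto the span of $a_{t+1}$. Then $(I-Q_v+z^{-1}Q_v)\Psi$ is a polynomial of degree at most $t$, with the same norm as $\Psi$ on $|z|=1$. Its coefficients span at most $t+1$ dimensions, so it has the form $V_v\psi_v$.

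For each $v$, the triple $(\psi_v,V_v,Q_v)$ lies in a compact set independent of $n$, and the conditions (1) are closed. A diagonal subsequence as $n\to\infty$ gives a solution for all $v$. ∎

## B Proof of Theorem 2.4

Fix $\epsilon\in(0,1/2)$ such that $\beta=1+\epsilon$ satisfies $\beta^5\le1+\eta$. Fix an integer $D\ge\epsilon^{-1}\sum_{r\ge1}(1+r)\beta^{-r}$. For $k\ge1$ put
$$T_k=\beta^{k-D},\qquad L_k=\beta^2(\ell+\log k)+L_*,\qquad w_k=\frac{\beta L_k}{T_k},\qquad a_k=e^{-L_k/\beta}.$$
Here $L_*$ is a large constant depending only on $\epsilon$ and $D$. Below, $C$ and the implied constants depend only on $\epsilon$ and $D$, and not on $L_*$, $\alpha$ or $k$. For large $L_*$, the sequence $w_k$ decreases, $1/w_k<T_k$, $L_{k+r}\le(1+r)L_k$, and $\sum_ka_k\le\alpha$.

**Step 1: gradually revealed spheres.** For $j\ge1$, let $(Y_{j,0},\dots,Y_{j,D})$ be independent and uniform on the spheres of radius $\rho_j=L_j/D$ in $\mathbb R^{D+1}$. In this appendix $\mathbb E$ refers to this reference law. Set
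$$X_j=\sum_{r=1}^Dc_{j,r}Y_{j,r},\qquad\text{where}\quad\sum_{r>s}c_{j,r}^2=T_{j+s}^{-2}\quad(0\le s<D).$$
Also set $\omega_j=\mathbb Ee^{Y_{j,0}}$ and $\Lambda_j=e^{Y_{j,0}}/\omega_j$. The cap $Y_{j,0}\ge\rho_j-1$ gives
$$\omega_j\gtrsim e^{\rho_j}\rho_j^{-D/2},\qquad\text{and hence}\qquad\Lambda_j\le L_j^C.\tag{2}$$

Reveal $Y_{j,r}$ at stage $j+r$ for $r\ge1$, and reveal $Y_{j,0}$ at stage $j+D$. For $k\ge D$, let $\mathcal F_k$ be generated by the coordinates revealed by stage $k$. Call sphere $j$ *closed* if $j\le k-D$, *open* if $k-D<j\le k$, and *future* if $j>k$. By (2),
$$\prod_{j\text{ open}}\omega_j^{-1}\le e^{-L_k}L_k^C.\tag{3}$$

Let $M_k$ be the sum of the revealed terms $c_{j,r}Y_{j,r}$. The hidden coefficients of an open sphere have norm $1/T_k$, so Cauchy–Schwarz gives
$$\Big|\sum_jX_j-M_k\Big|\le\frac{L_k}{T_k}+\sum_{j>k}\frac{\rho_j}{T_j}\le w_k.\tag{4}$$

For a uniform point $Y$ on a centered sphere,
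$$\mathbb Ee^{\sum_r u_rY_r}=\mathbb E\cosh\Big(Y_0\sqrt{\textstyle\sum_ru_r^2}\Big).$$
This holds for real $u$ by rotation invariance, and for complex $u$ by analytic continuation. It is the classical Bessel identity behind the Kaiser window. Given $\mathcal F_k$, the hidden coordinates of an open sphere are uniform on a smaller sphere. Writing $X_j'$ for the hidden part of $X_j$, we obtain
$$m_{j,k}(\xi):=\mathbb E\big[\Lambda_je^{-i\xi X_j'}\mid\mathcal F_k\big]=\omega_j^{-1}\,\mathbb E\Big[\cos\Big(Y_{j,0}\sqrt{\xi^2/T_k^2-1}\Big)\Bigm|\mathcal F_k\Big].$$
The $d$-th derivative of $y\mapsto\cos(u\sqrt y)$ is bounded by $u^{2d}$ on $y\ge0$ for $d\le 2$. Therefore
$$|m_{j,k}^{(d)}(\xi)|\lesssim\omega_j^{-1}\big(L_k^2|\xi|/T_k^2\big)^d\qquad(|\xi|\ge T_k,\ d=0,1,2).\tag{5}$$

**Step 2: almost band-limited densities.** Let $W$ be the Cauchy density convolved with a Schwartz probability density whose spectrum lies in $[-1,1]$. Then $W(x)\asymp(1+x^2)^{-1}$, its spectrum lies in $[-1,1]$, and $\hat W$ has two bounded derivatives away from $0$.

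With $w_\infty=0$, define $g_{k,n}$ for $n\in\{1,2,\dots,\infty\}$ by
$$\hat g_{k,n}(\xi)=\hat W(w_n\xi)\prod_{j<n}\mathbb E\big[\Lambda_je^{-i\xi X_j}\mid\mathcal F_k\big].$$
This is a convolution of nonnegative measures, and its expected mass is $1$. Its Fourier transform is integrable: for finite $n$ it has compact support, and for $n=\infty$ this follows from (6) below. So $g_{k,n}$ is a continuous function. By independence it is a martingale in $k$. By (4), $g_{k,\infty}$ is supported where $|x-M_s|\le w_s$ for all $D\le s\le k$.

Fix an even smooth $\chi$ that equals $1$ on $[-1,1]$ and is supported in $[-\beta,\beta]$. For a function at stage $k$, the superscript "hi" means that its Fourier transform is multiplied by $1-\chi(\xi/T_k)$. Put
$$\Lambda^{\rm cl}_k=\prod_{j\le k-D}\Lambda_j,\qquad B_k(x)=\frac{\Lambda_k^{\rm cl}}{w_k}\,W\Big(\frac{x-M_k}{w_k}\Big).$$

*Claim.* For all $n>k-D$, including $n=\infty$, we have $|g_{k,n}^{\rm hi}|\le e^{-L_k}L_k^CB_k$.

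If $n\le k$, the left side is zero because $1/w_n<T_k$. If $n>k$, then
$$\hat g_{k,n}(\xi)=\Lambda_k^{\rm cl}e^{-i\xi M_k}\,\mathcal R(\xi)\prod_{j\text{ open}}m_{j,k}(\xi),\qquad \mathcal R(\xi)=\hat W(w_n\xi)\prod_{k<j<n}m_{j,j}(\xi).$$
Each $m_{j,j}$ is the characteristic function of a variable bounded by $\rho_j/T_j$, and these bounds sum to at most $w_k$. Moreover, $|m_{j,j}(\xi)|\le\omega_j^{-1}\le\beta^{-4}$ when $|\xi|\ge T_j$.

On the support of $\hat W(w_n\,\cdot)$, every $j>k$ with $T_j\le|\xi|$ satisfies $j<n$. There are $\lfloor\log_\beta(|\xi|/T_k)\rfloor$ such indices. In each term of the Leibniz rule, all but at most two of their factors are undifferentiated. Hence
$$|\mathcal R^{(d)}(\xi)|\lesssim w_k^d\,(T_k/\xi)^4\qquad(|\xi|\ge T_k,\ d=0,1,2).\tag{6}$$

By (3), (5) and (6), the $d$-th derivative of $e^{i\xi M_k}\hat g_{k,n}^{\rm hi}(\xi)$ is at most
$$\Lambda_k^{\rm cl}\,e^{-L_k}L_k^C\,T_k^{-d}\,(T_k/\xi)^2$$
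in absolute value, and it vanishes for $|\xi|\le T_k$. Fourier inversion with $d=0$ and $d=2$ gives
$$|g_{k,n}^{\rm hi}(x)|\le\Lambda_k^{\rm cl}e^{-L_k}L_k^C\,\frac{T_k}{1+T_k^2(x-M_k)^2}.$$
Since $T_kw_k=\beta L_k\ge1$, the claim follows.

**Step 3: exactly band-limited densities.** The terms with finite $n$ supply the slack needed to cut off high frequencies. Define
$$G_k=g_{k,\infty}+\sum_{k-D<n<\infty}a_ng_{k,n},\qquad f_k=G_k-G_k^{\rm hi}.$$
The spectrum of $f_k$ lies in $[-\beta T_k,\beta T_k]$. The martingale property gives
$$G_k-\mathbb E[G_{k+1}\mid\mathcal F_k]=a_{k-D+1}\,g_{k,k-D+1}=:H_k.$$

The function $g_{k,k-D+1}$ is $\Lambda_k^{\rm cl}$ times a copy of the density $W$. Its scale is $\asymp w_k$ and its center is within $O(w_k)$ of $M_k$. Hence $H_k\gtrsim a_kB_k$. Similarly, (2) and $|M_{k+1}-M_k|\le2w_k$ give $B_{k+1}\le L_k^CB_k$.

The ratio $e^{-L_k}L_k^C/a_k$ tends to $0$ uniformly in $k$ and $\alpha$ as $L_*\to\infty$. For large $L_*$, the claim thus yields $|G_k^{\rm hi}|\le H_k/2$ and $|G_{k+1}^{\rm hi}|\le H_k/2$. Consequently,
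$$f_k\ge g_{k,\infty}\ge0,\qquad f_k\ge\mathbb E[f_{k+1}\mid\mathcal F_k],\qquad\mathbb E\!\int\! f_k=1+\sum_{n>k-D}a_n.\tag{7}$$

**Step 4: the procedure.** Let $\gamma=(1+\sum_{n\ge1}a_n)^{-1}\ge1-\alpha$. For each $\theta$ we define a process with stages $k\ge D$. Unless it has aborted, its record at stage $k$ consists of a point $\zeta\in\mathbb R/2\pi\mathbb Z$, chosen at stage $D$, and the coordinates revealed so far. Give this record the density
$$\gamma\sum_{h\in\mathbb Z}f_k(\theta-\zeta+2\pi h)$$
with respect to $d\zeta$ and the reference law.

By (7), the total mass at stage $D$ is $1$, and the marginal of stage $k+1$ is at most the density of stage $k$. Assign the difference to the outcome "abort at stage $k+1$". By Poisson summation, all probabilities through stage $k$ are trigonometric polynomials in $\theta$ of degree at most $\lfloor\beta T_k\rfloor$.

Since $f_k\ge g_{k,\infty}$, with probability at least $\gamma$ there is no abort through stage $k$ and $\zeta+M_s$ is within $w_s$ of $\theta$ on the circle for all $D\le s\le k$. By (7), the probability of no abort through stage $k$ decreases to $\gamma$. So the process never aborts with probability exactly $\gamma$, and in that case all its estimates are almost surely accurate.

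Now mix the processes for $\theta$ and $-\theta$ equally. At time $\lfloor\beta T_k\rfloor$, output either "abort" or the circular distance from $\zeta+M_k$ to $0$, rounded to a grid of mesh $1/T_k$. Outputs at other times are blank. Proposition 2.2(b) realizes these laws.

Let $I_t$ be the intersection of $[0,\pi]$ with the intervals of radius $w_k+1/T_k$ around the outputs so far, and let it be empty after an abort. For $t\ge3$, the last completed stage has $T_k>t/\beta^2$ and $\log k\le\log\log t+C$. Therefore
$$\operatorname{rad}I_t\le\frac{\beta^2(\beta L_k+1)}t\le\frac{\beta^5(\ell+\log\log t)+C_\eta}{t}.\qquad∎$$

## C Proofs of Theorem 2.5 and Corollary 3.2

All our lower bounds use the following local variant of the classical two-constants theorem.

**Lemma C.1.** *Let $f$ be a trigonometric polynomial of degree at most $T$ with $|f|\le1$ on $\mathbb R$. Let $w,Y>0$ and $a,b\ge0$. Suppose that $|f|\le e^{-a}$ on $[-w\cosh Y,-w]$ and $|f|\le e^{-b}$ on $[w,w\cosh Y]$. Then, for $|x|\le\pi/2$,*
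$$\log|f(w\sin x)|\le Tw\cos x-a\Big(\frac12-\frac x\pi\Big)-b\Big(\frac12+\frac x\pi\Big)+\max(a,b)\frac{\pi^2}{4Y^2}.$$

*Proof.* The maximum principle in the variable $e^{\pm iz}$ gives $|f(z)|\le e^{T|\operatorname{Im}z|}$. On the rectangle $|x|\le\pi/2$, $|y|\le Y$, compare the subharmonic function $\log|f(w\sin(x+iy))|$ with the harmonic function
$$Tw\cos x\cosh y-a\Big(\frac12-\frac x\pi\Big)-b\Big(\frac12+\frac x\pi\Big)+\max(a,b)\frac{y^2-x^2+\pi^2/4}{Y^2}.$$
On the vertical sides $\sin(x+iy)=\pm\cosh y$, so the hypotheses apply. On the horizontal sides $|\operatorname{Im}\sin(x+iy)|\le\cos x\cosh y$, and the last term is at least $\max(a,b)$. The harmonic function is thus an upper bound on the boundary, and hence inside. Take $y=0$. ∎

**Proof of Theorem 2.5.** We may assume $c>0$. Draw $\theta$ uniformly from the circle and let $\mathbb P$ be the joint law of $\theta$ and the outputs. Suppose that the event in the theorem has probability at least $\delta>0$ for all large $t$.

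Fix $c<c_1<c_2<1$, and fix $Y$ with $c_2+\pi^2/(4Y^2)<1$. For a large integer $M$ put
$$t_k=M^k,\qquad\lambda_k=\log\log t_k,\qquad r_k=\lambda_k/t_k.$$
We consider only large $k$.

Let $A_k$ be the event that $I_{t_k}$ is nonempty with radius at most $cr_k$. On $A_k$, choose $m_k$ from a fixed finite grid so that $I_{t_k}\subseteq[m_k-c_1r_k,\,m_k+c_1r_k]$. Using circular distance, define the near miss
$$E_k=A_k\cap\big\{c_2r_k-1/t_k\le\operatorname{dist}(\theta,m_k)\le c_2r_k\cosh Y+1/t_k\big\}.$$

*Near misses are not too rare.* On $A_k$, the error $\theta-m_k$ has the sub-probability density
$$h(x)=\frac1{2\pi}\sum_m\mathbb P_{m+x}(A_k,\ m_k=m).$$
By Proposition 2.2(a), $f(x)=\int_x^{x+1/t_k}h$ is a trigonometric polynomial of degree at most $t_k$ with values in $[0,1]$. The mass of $h$ on $[-c_1r_k,c_1r_k]$ is at least $\delta$. Hence $f(x)\ge\delta/(2\lambda_k)$ for some $|x|\le c_2r_k$.

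We also have $f(x)\le\mathbb P(E_k)$ for $c_2r_k\le|x|\le c_2r_k\cosh Y$. If $\mathbb P(E_k)\le e^{-\lambda_k}$, then Lemma C.1 with $w=c_2r_k$ and $a=b=\lambda_k$ gives
$$\frac{\delta}{2\lambda_k}\le\exp\Big(\lambda_k\Big(c_2-1+\frac{\pi^2}{4Y^2}\Big)\Big).$$
This is false for large $k$. So $\mathbb P(E_k)\ge e^{-\lambda_k}=1/(k\log M)$.

*Near misses are disjoint.* Let $j<k$. On $E_k\cap A_j$ we have $\emptyset\ne I_{t_k}\subseteq I_{t_j}$, so $|m_k-m_j|\le c_1(r_j+r_k)$. Since $r_k\le2r_j/M$, for large $M$ and $j$ we get
$$\operatorname{dist}(\theta,m_j)\le c_1r_j+(2+\cosh Y)r_k<c_2r_j-1/t_j.$$
Thus $E_j$ does not occur.

We have found disjoint events whose probabilities have infinite sum, a contradiction. ∎

**Proof of Corollary 3.2.** Put $c_0=(1-\alpha)/3$ and suppose that the claim fails. Then there are $\Delta_1>0$ and a set $S$ of threshold angles, of positive measure, such that
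$$\mathbb E_\theta N_p\le c_0\,\frac{\log\log(1/\Delta)}{\Delta}\qquad\text{whenever }\theta_p\in S\text{ and }0<\Delta\le\Delta_1.$$
Let $\theta$ be a density point of $S$, and put $r=\log\log t/t$. For all large $t$, the set $S$ contains a point on each side of $\theta$ at a distance between $0.8r$ and $0.9r$. By Markov's inequality, each of these points lies in $I_t$ with probability at most $c_0/0.8$.

So with probability at least $1-\alpha-2.5c_0>0$, the interval $I_t$ contains $\theta$ and has radius at most $0.9r$. Integrating over the density points and applying Fatou's lemma contradicts Theorem 2.5. ∎

## D Proof of Theorem 3.3

### D.1 Lower bound

We treat $\theta=\theta_p+\Delta$; the other side is symmetric. Fix $0<c<2/\pi$. Choose $v>0$ small and then $Y$ large, so that
$$\delta:=\frac v\pi-c\tan\frac v2-\frac{\pi^2}{4Y^2}>0 .$$
Put $T=\lfloor c\ell/\Delta\rfloor$ and $w=\Delta/(1+\cos v)$. Define
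$$f(z)=\mathbb P_{\theta_p+w+z}(N\le T\text{ and the test declares }q>p).$$

If $\Delta\cosh Y\le\theta_p$, then correctness and continuity give $f\le\alpha$ on $[-w\cosh Y,-w]$. Apply Lemma C.1 with $a=\ell$, $b=0$ and $x=\pi/2-v$. Here $w+w\sin x=\Delta$ and $Tw\cos x\le c\ell\tan(v/2)$, so $f(w\sin x)\le\alpha^\delta$.

The opposite declaration has probability at most $\alpha$ under $\mathbb P_\theta$. Hence
$$\mathbb E_\theta N\ge(1-\alpha-\alpha^\delta)\,c\ell/\Delta.$$
Taking $c$ close to $2/\pi$ and then $\alpha_0$ small proves (b). ∎

### D.2 A stopping profile

The test will stop at a time close to $|Z|/\Delta$, and will answer correctly when $Z>0$, for the following random variable $Z$.

**Lemma D.1.** *For every $\eta>0$ there are $c,K>0$ with the following property for all large $L$. There is a continuous $b\ge0$ with spectrum in $[-1,1]$, $b(0)=0$ and $b(u)=O(u^{-2})$, such that $b(u)/|u|$ is the density of a random variable $Z$ satisfying:*

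1. $\mathbb E|Z|\le(2/\pi+\eta)L$;
2. $\mathbb P(|Z|>x)\le\frac12e^{-L}(KL/x)^2$ *for* $x\ge KL$;
3. $\mathbb P(Z\le cL)\le e^{-L}$.

*Proof.* Fix a small $\epsilon>0$ and put
$$\epsilon'=2\epsilon+2\epsilon\log(3/\epsilon),\qquad m=\Big\lceil\frac{\epsilon L}{2(\pi-2\epsilon')}\Big\rceil,\qquad\kappa=\frac m\epsilon .$$
Define
$$A(s)=(1-s)^{m+i\kappa}(1+s)^{m-i\kappa},\qquad\psi(u)=\int_{-1}^1A(s)e^{ius/2}\,ds .$$
This is the classical integral that represents a Coulomb wave function, but we need no facts about those functions. Set
$$J=\int|u|\,|\psi(u)|^2du,\qquad b(u)=u^2|\psi(u)|^2/J.$$
The spectrum of $u\psi(u)$ lies in $[-1/2,1/2]$, so that of $b$ lies in $[-1,1]$.

*Property 1.* Integration by parts shows that $u\psi(u)$ is the same transform of
$$2iA'(s)=\frac{4(\kappa-ims)}{1-s^2}A(s).$$
Write $\mu_n=\int_{-1}^1(1-s^2)^nds$. Plancherel's theorem gives
$$J\ge\int u|\psi|^2=16\pi\kappa\,\mu_{2m-1},\qquad\int u^2|\psi|^2\le64\pi\kappa^2(1+\epsilon^2)\,\mu_{2m-2}.$$
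Since $\mu_{2m-1}\ge1/m$, we have $J\ge1$. Since $\mu_{2m-2}/\mu_{2m-1}=1+1/(4m-2)$, we have
$$\mathbb E|Z|=\int b\le4\kappa(1+\epsilon^2)(1+1/m).$$
This is at most $(2/\pi+\eta)L$ for small $\epsilon$ and large $L$.

*Property 2.* The Leibniz rule gives $|A^{(m)}|\le(2(m+\kappa))^m$ on $(-1,1)$, and the lower derivatives vanish at $\pm1$. Hence $|\psi(u)|\le2(6\kappa/|u|)^m$, which also gives the decay of $b$. For large $L$ we have $m\ge3$ and $\kappa\le L$, so
$$\mathbb P(|Z|>x)\le72L^2(6L/x)^{2m-2}.$$
As $2m\ge\epsilon L/\pi$, the choice $K=6e^{2\pi/\epsilon}$ works for large $L$.

*Property 3.* Move the path of integration to the circular arc in the lower half-plane on which $\arg\frac{1-s}{1+s}=\pi-\epsilon$. Its circle has diameter $2/\sin\epsilon\le3/\epsilon$, and $|\operatorname{Im}s|\le2/\epsilon$ on the arc. There,
$$|A(s)|\le(3/\epsilon)^{2m}e^{-\kappa(\pi-\epsilon)},\qquad |e^{ius/2}|\le e^{\epsilon\kappa}\quad\text{for }u\le\epsilon^2\kappa.$$
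For such $u$ it follows that
$$|\psi(u)|^2\le(3\pi/\epsilon)^2e^{-2\kappa(\pi-\epsilon')}\le(3\pi/\epsilon)^2e^{-L}e^{-2\kappa\epsilon'}.$$
Thus $\mathbb P(-KL\le Z\le\epsilon^2\kappa)\le e^{-L}/2$ for large $L$. Add the tail from property 2 and take $c=\epsilon^2/(2\pi)$. ∎

### D.3 The test

Apply Lemma D.1 with $L=\log(4/\alpha)$ and with $\eta/2$ in place of $\eta$. Constants in this subsection depend on $\eta$ and $p$. Put $\sigma(x)=\mathbb P(|Z|>|x|)$. For $x\ne0$ and $0\le T_1<T_2$, a change of variables gives
$$\int_{T_1}^{T_2}b(Tx)\,\frac{dT}T=\mathbb P(T_1<Z/x\le T_2).\tag{8}$$
In particular, for all $x$,
$$\sigma(x)=1-\lim_{T_1\downarrow0}\int_{T_1}^1\big(b(Tx)+b(-Tx)\big)\frac{dT}T.$$
The convergence is bounded, so $\sigma$ has spectrum in $[-1,1]$. It is continuous, and it is $O(x^{-2})$ by property 2.

**Stopping probabilities.** Enumerate the numbers $\pm\theta-\theta_p+2\pi n$, $n\in\mathbb Z$, with multiplicity as $x_0,x_1,\dots$, where $x_0=\theta-\theta_p$. For $\theta\in[0,\pi]$ and $j\ne0$ we have $|x_j|\ge\min(\theta_p,\pi-\theta_p)$, and $\sum_{j\ne0}x_j^{-2}=O(1)$. By property 2, there is an integer $T_0\asymp L$ such that
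$$\sum_{j\ne0}\sigma(tx_j)\le e^{-L}(T_0/t)^2\qquad(t\ge T_0,\ \theta\in[0,\pi]).\tag{9}$$

With $\gamma=1/(1+e^{-L})$, define
$$S_t(\theta)=\gamma\sum_j\sigma(tx_j)\quad(t\ge T_0),\qquad P_t^\pm(\theta)=\gamma\sum_j\int_{t-1}^tb(\pm Tx_j)\frac{dT}T\quad(t>T_0).$$
By Poisson summation, these are nonnegative even trigonometric polynomials of degree at most $t$. By (9) we have $S_{T_0}\le1$, and by (8) we have $S_{t-1}=S_t+P_t^++P_t^-$. Proposition 2.2(b) therefore provides a procedure that behaves as follows.

- At time $T_0$ it switches to a fallback with probability $1-S_{T_0}$.
- At time $t>T_0$ it declares $q>p$ with probability $P_t^+$, and $q<p$ with probability $P_t^-$.

The fallback compares the mean of $O(L)$ fresh ordinary samples with $p$. Since $cL/T_0\asymp1$, Hoeffding's inequality lets us make its error at most $e^{-L}$ whenever $\Delta\ge cL/T_0$.

**Error.** There are three sources of wrong declarations.

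- By (8), the terms with $j=0$ contribute at most $\mathbb P(Z<0)\le e^{-L}$, summed over all times.
- By (9), the terms with $j\neq0$ contribute at most $e^{-L}$.
- The fallback contributes at most $e^{-L}$ if $\Delta\ge cL/T_0$. Otherwise it is used with probability at most $1-\gamma\,\mathbb P(|Z|>cL)\le2e^{-L}$.

The total is at most $4e^{-L}=\alpha$.

**Cost.** By (9) and the monotonicity of $\sigma$ on $[0,\infty)$,
$$\mathbb EN\le O(L)+\sum_{t\ge T_0}S_t\le O(L)+\int_0^\infty\sigma(T\Delta)\,dT=O(L)+\frac{\mathbb E|Z|}{\Delta}.$$
Property 1 and $L=\ell+\log4$ now give (a) for small $\alpha_0$. ∎
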